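# Personal vs. Pooled Toll Credits: Tight Error Bounds for Credit-Based Congestion Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Credit-based congestion pricing (CBCP) gives each eligible traveler a non-tradeable toll budget for $T$ periods. Chiu, Jalota and Pavone compute CBCP equilibria with a convex program and use it to rank credits against toll discounts. Their budget constraint restricts only a group's average spending, as if credits were pooled. We determine how well this model describes personal accounts, keeping their assumption that eligible users' values of time are constant.

On any fixed network with bounded trip tolls, the root-mean-square error in travel times is $O(T^{-1/2})$. A single highway segment with two toll levels attains this order. For a fixed time-invariant instance with strict complementarity, the error is $O(1/T)$, and its true order depends on the arithmetic of the tolls. Suppose the population is one eligible group that, over an interval of budgets, uses every lane and spends exactly its budget. Then, for algebraic tolls and almost every such budget, the error exponent equals the dimension over $\mathbb Q$ of the span of the differences between route tolls.

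For eligible users' express lane access, no uniform guarantee exists. On one segment with two eligible groups, one ineligible group and time-varying data, the pooled model can predict access near $0$ when it is near $1$, or the reverse, for arbitrarily large $T$. With time-varying tolls, deciding whether personal credits give more access than the matching discount is NP-hard.

## 1 Introduction

Toll relief for low-income drivers usually takes the form of a credit or a discount. Chiu, Jalota and Pavone [1] compare these two instruments on networks with tolled express lanes, allowing credit holders to pay cash once their credit runs out. When eligible users' values of time (VoTs) are constant, they compute the credit equilibrium by a convex program. On a single segment, they find the subsidy levels at which each instrument gives eligible users more express lane access.

Credits in this policy cannot be traded. In the model, however, the budget constrains a group's flow, so credit left unused by one driver can pay the toll of another. The distinction matters in the setting of the comparison in [1], which has one period, toll $\tau$ and credit $\alpha\tau$. A driver with a personal account then pays $(1-\alpha)\tau$ for the express lane, exactly as under the discount $\alpha$. With one period, the whole difference between the two instruments comes from pooling.

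Over a long horizon, a driver can imitate a fractional flow by changing routes from day to day. It is natural to expect an error of one trip in $T$, and hence that the results of [1] carry over up to $O(1/T)$. We show that this holds for one eligible group facing one constant toll, and that in general the error can be much larger or much smaller.

Section 2 reviews related work, and Section 3 defines pooled and personal equilibria. Eligible users' VoTs are time-invariant throughout. Our contributions are as follows.

1. In Section 4.2, we bound the discrepancy between the two equilibria on every network, with an optimal constant. For bounded trip tolls, the resulting travel time error is $O(T^{-1/2})$. We construct single-segment instances whose travel times and access are both off by $\Omega(T^{-1/2})$.

2. In Section 4.3, we study fixed time-invariant instances with strict complementarity. The error is $O(1/T)$. It improves to $T^{-\rho+o(1)}$ when the relevant toll differences have rank $\rho$ over $\mathbb Q$ and satisfy a Diophantine condition. For a lone eligible group that uses every lane and spends exactly its budget, we prove that the exponent $\rho$ is optimal for almost every budget.

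3. In Section 5, we return to the ranking of credits and discounts on one segment. With a constant toll, the winner can change $2T-4$ times on a range of subsidies where the pooled model has one winner. With time-varying data and two eligible groups, the pooled prediction of access can be wrong by almost $1$. The correct ranking is then NP-hard to compute.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $s_+=\max(s,0)$. The Euclidean norm is $\|\cdot\|$, and $\operatorname{med}$ is the median of three numbers. In proofs, $c$ and $C$ are positive constants that do not depend on $T$ and may change from line to line.

## 2 Related Work

The closest works are [1] and its predecessor by Jalota, Lazarus, Bayen and Pavone [2], which treats one segment without cash payments by eligible users. Both impose the budget on fractional flows, which [2] interprets as probabilities or population shares. Personal balances appear in the literature on artificial currencies. For example, Salazar et al. [3] make the current trip integral and future trips fractional, and study convergence to the system optimum. We know of no earlier bound on the error caused by pooling in CBCP.

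A personal account makes a driver's payment a nonlinear function of total tolls. The resulting game is a traffic equilibrium with nonadditive costs [4]. Convex formulations of such games are known [5, 6], and Proposition 4.1 applies that idea.

Our worst-case upper bound uses the principle behind the Shapley–Folkman lemma and the duality gap estimates of Aubin and Ekeland [7]: convexification need only split one period. Converting a gap into a square-root error is also standard; see [8] for recent bounds on approximate user equilibria. The new point is that an *exact* equilibrium of the credit policy suffers the square-root loss. Harks [9] proves proximity bounds between integral and continuous equilibria in a different setting, that of atomic polymatroid games.

Faster convergence to a fluid model under nondegeneracy is familiar from restless bandits [10]. Our fast rates use Hoffman's error bound [11] and the classical transference argument of Diophantine approximation [12, Ch. V].

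## 3 Pooled and Personal CBCP Equilibria

### 3.1 Setup

We use the network model of [1]. The network is acyclic and has one origin and one destination, and every edge lies on a path between them. Each edge has an express lane and a general purpose lane. Let $A$ be the set of lanes. Lane $a$ has a latency $\ell_a:[0,\infty)\to(0,\infty)$ that is differentiable, strictly increasing and strictly convex. Its toll in period $t\in[T]$ is $\tau_{a,t}\ge0$, and general purpose lanes are free.

We identify a *route* with its incidence vector in $\{0,1\}^A$. The convex hull $\mathcal P$ of the routes is the polytope of unit flows. An *itinerary* is a sequence of $T$ routes, that is, a vertex of $\mathcal P^T$. Let $\bar\tau$ be the largest toll of one route in one period.

Users form finitely many groups, each either eligible ($g\in\mathcal G_E$) or ineligible ($g\in\mathcal G_I$). Group $g$ has demand $d_g>0$. An eligible group has a constant VoT $v_g>0$, and an ineligible group has VoTs $v_t^g>0$. If group $g$ sends $y^g\in\mathcal P^T$ per unit of demand, the lane flows are $x=\sum_g d_gy^g$. We write $\ell(x)$ for the vector of latencies and set $L=\max_a\ell_a'(\sum_g d_g)$.

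On a single edge, *access* is the fraction of eligible demand on the express lane, averaged over the periods.

### 3.2 Pooled Credits and Discounts

In [1, Definition 3.2], an eligible group may pay for any part of its flow with credit, provided the tolls on that part total at most $B$. The least cash payment for a flow $y$ is therefore $(\tau\cdot y-B)_+$. In units of time, payments are

$$
f_g(y)=\frac{(\tau\cdot y-B)_+}{v_g}\quad(g\in\mathcal G_E),\qquad
f_g(y)=\sum_{t\in[T]}\frac{\tau_t\cdot y_t}{v_t^g}\quad(g\in\mathcal G_I).
$$

The equilibrium of [1] then takes the following form.

**Definition 3.1 (Pooled equilibrium).** Flows $(y^g)$ form a *pooled equilibrium* if each $y^g$ minimizes $\ell(x)\cdot y+f_g(y)$ over $y\in\mathcal P^T$.

A *discount equilibrium* with discount $\alpha$ is defined in the same way, with eligible payments $(1-\alpha)\,\tau\cdot y/v_g$.

### 3.3 Personal Credits

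With a personal account, a user chooses an itinerary $z$ and pays $(\tau\cdot z-B)_+$ in cash. A single toll may be paid partly in credit and partly in cash. Members of a group may choose different itineraries.

**Definition 3.2 (Personal equilibrium).** Distributions $(\pi^g)$ over itineraries, with means $(y^g)$, form a *personal equilibrium* if each $\pi^g$ is supported on itineraries that minimize $\ell(x)\cdot z+f_g(z)$.

## 4 Equilibria Characterization

### 4.1 Existence and Uniqueness of Lane Flows

For $y\in\mathcal P^T$, let $\hat f_g(y)$ be the least value of $\mathbb E f_g(z)$ over random itineraries $z$ with mean $y$. This is a convex, piecewise linear function.

**Proposition 4.1.** *The mean flows of personal equilibria are exactly the minimizers of*

$$
\sum_{a,t}\int_0^{x_{a,t}}\ell_a(s)\,ds+\sum_g d_g\hat f_g(y^g),\qquad y^g\in\mathcal P^T. \tag{4.1}
$$

*Personal equilibria exist, and their lane flows are unique.*

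*Proof.* The optimality condition for (4.1) is that each $y^g$ minimizes $\ell(x)\cdot y+\hat f_g(y)$. By the definition of $\hat f_g$, this holds exactly when $y^g$ is the mean of a distribution on optimal itineraries. A minimizer exists by compactness. The first term of (4.1) is strictly convex in $x$, so $x$ is unique. ∎

With $f_g$ in place of $\hat f_g$, (4.1) is the program of [1, Theorem 4.4]. Pooled lane flows are unique for the same reason.

### 4.2 Worst-Case Error

**Theorem 4.2 (Upper bound).** *Let $x$ and $x^\star$ be the personal and pooled lane flows under the same policy. Then*

$$
\big(\ell(x)-\ell(x^\star)\big)\cdot(x-x^\star)\le\frac{\bar\tau}{4}\sum_{g\in\mathcal G_E}\frac{d_g}{v_g}, \tag{4.2}
$$

*and for every $T$ some instance with $\bar\tau>0$ attains equality. The root-mean-square travel time error satisfies*

$$
\frac{\|\ell(x)-\ell(x^\star)\|}{\sqrt T}\le\Bigg(\frac{L\bar\tau}{4T}\sum_{g\in\mathcal G_E}\frac{d_g}{v_g}\Bigg)^{1/2}.
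$$

*Proof.* See Appendix A.1. ∎

The square root cannot be removed, even on one edge and whatever its latency function.

**Theorem 4.3 (Lower bound).** *Fix a single edge whose lanes share a latency $\ell$. Let the population be one eligible group with demand and VoT equal to $1$, and put $\tau_0=\ell(1)-\ell(0)$. There is $c>0$ such that, for every large even $T$, some policy with two toll levels in $[\tau_0,3\tau_0]$ and budget $\Theta(T)$ has the following properties.*

1. *Pooled access exceeds personal access by at least $c/\sqrt T$.*
2. *The root-mean-square travel time error is at least $c/\sqrt T$.*

*Conversely, both errors are $O(1/\sqrt T)$ for all policies on this edge with tolls at most $3\tau_0$.*

*Proof.* See Appendix A.2. ∎

In the construction, a dear trip costs slightly more than two cheap ones, and the budget leaves half a cheap toll over. That remainder covers the surcharge on about $\sqrt T$ dear trips. Less than one toll of stranded credit thus changes about $\sqrt T$ of each driver's trips.

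**Remark 1.** The same game can be played for $T/2$ periods on two edges in series, one cheap and one dear. Time-invariant tolls alone therefore do not improve the worst-case rate.

### 4.3 Error on a Fixed Stationary Instance

The policies in Theorem 4.3 depend on $T$. We now fix a *stationary* instance: tolls and all VoTs are constant, and $B=bT$. In this subsection, tolls and flows are vectors in $\mathbb R^A$.

Repeating a one-period pooled equilibrium with budget $b$ gives a $T$-period pooled equilibrium. Let $x^\star$ be its lane flows in one period. By symmetry and uniqueness, the personal lane flows also take the same value $x^{(T)}$ in every period. Define

$$
\operatorname{err}_T=\|x^{(T)}-x^\star\|.
$$

Let $F_g\subseteq\mathcal P$ be the set of one-period pooled best responses of group $g$ to $\ell(x^\star)$.

**Assumption 1 (Strict complementarity).** Some one-period pooled equilibrium $(y^{g\star})$ has $y^{g\star}$ in the relative interior of $F_g$ for every $g$.

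Consider the routes that use only lanes with $y_a^{g\star}>0$. Let $\Gamma_g\subset\mathbb R$ be the additive group generated by the differences between their tolls. Call $g$ *binding* if it is eligible, $\tau\cdot y^{g\star}=b$, and $\Gamma_g\ne\{0\}$.

A nonzero finitely generated group $\Gamma\subset\mathbb R$ has a $\mathbb Z$-basis $\gamma=(\gamma_1,\dots,\gamma_\rho)$. Its *rank* $\rho$ is the dimension of its span over $\mathbb Q$. We call $\Gamma$ *Diophantine* if, for every $\eta>0$, there is $c>0$ such that

$$
|\gamma\cdot k|\ge c\,\|k\|^{-(\rho-1+\eta)}\qquad\text{for all }k\in\mathbb Z^\rho\setminus\{0\}. \tag{4.3}
$$

This is automatic for $\rho=1$. It holds for almost every $\gamma$ by the Borel–Cantelli lemma. By Schmidt's theorem [13], it holds whenever the $\gamma_i$ are algebraic.

**Theorem 4.4 (Upper bound).** *Fix a stationary instance, with any network and any groups, that satisfies Assumption 1.*

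1. *We have $\operatorname{err}_T=O(1/T)$.*
2. *Suppose $\Gamma_g$ is Diophantine of rank at least $\rho\ge 1$ for every binding $g$. Then $\operatorname{err}_T\le T^{-\rho+o(1)}$.*
3. *Suppose $\Gamma_g$ has rank one for every binding $g$, and let $z^g$ be a route on the lanes that $g$ uses. Then $\operatorname{err}_T=0$ for all large $T$ such that $B-T\,\tau\cdot z^g\in\Gamma_g$ for every binding $g$.*

*The same bounds hold for the distance from the time-averaged group flows of any personal equilibrium to the set of one-period pooled equilibria.*

*Proof.* See Appendix A.3. ∎

The next theorem gives the matching lower bound. It needs no Diophantine condition.

**Theorem 4.5 (Lower bound).** *Consider a stationary instance whose population is one eligible group of unit demand. Let $\mathcal B$ be a nonempty open interval such that, for each $b\in\mathcal B$, the pooled equilibrium uses every lane and satisfies $\tau\cdot x^\star=b$. Let $\rho$ be the rank of the group $\Gamma$ generated by the differences between route tolls.*

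*Then Assumption 1 holds for each $b\in\mathcal B$. Moreover, there is $C$ such that, for all large $T$ and all $\varepsilon>0$, the budgets $b\in\mathcal B$ with $\operatorname{err}_T\le\varepsilon$ have Lebesgue measure at most $C\varepsilon T^\rho$. Consequently, for almost every $b\in\mathcal B$,*

$$
\limsup_{T\to\infty}T^\rho\operatorname{err}_T>0.
$$

*If $\Gamma$ is also Diophantine, then for almost every $b\in\mathcal B$,*

$$
\limsup_{T\to\infty}\frac{\log\operatorname{err}_T}{\log T}=-\rho. \tag{4.4}
$$

*Proof.* See Appendix A.4. ∎

The rank measures how finely a driver can make change. Over $T$ periods there are $O(T^\rho)$ possible toll totals, spread over a range of length $\Theta(T)$.

**Example (Corridors).** Take $m$ edges in series, where both lanes of edge $e$ have latency $\ell_e$. Let the population be one unit eligible group with VoT $v$. Suppose $0<\tau_e<v(\ell_e(1)-\ell_e(0))$, as [1] assumes for one edge.

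For $\mu\in[0,1]$, let $y_e(\mu)\in(0,1/2]$ solve $v(\ell_e(1-y)-\ell_e(y))=\mu\tau_e$. These express flows form the pooled equilibrium for $b=\sum_e\tau_ey_e(\mu)$. Hence Theorem 4.5 applies with

$$
\mathcal B=\Big(\sum_e\tau_ey_e(1),\ \tfrac12\sum_e\tau_e\Big),\qquad \Gamma=\sum_e\tau_e\mathbb Z.
$$

The exponent in (4.4) is $-1$ for tolls in the ratio $2:3$, and $-2$ for the ratio $1:\sqrt2$. It is $-m$ for almost every toll vector. If the tolls are whole cents, then for each $b\in\mathcal B$ the pooled model is exact for all large $T$ such that $bT$ is a multiple of their greatest common divisor.

## 5 Personal Budgets vs. Discounts

### 5.1 Setting

We now consider a single edge whose lanes share a latency $\ell$. As in [1], we compare policies with the same maximal subsidy, so the discount $\alpha$ is matched with $B=\alpha\sum_t\tau_t$. Let $y^D(\alpha)$, $y^C(\alpha)$ and $y^P(\alpha)$ denote access under the discount, the pooled credit and the personal credit.

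### 5.2 Case 1: Constant Toll

With one constant toll, both credit outcomes can be read off the discount curve.

**Theorem 5.1.** *Consider a stationary single-edge instance with toll $\tau>0$, one unit eligible group and any ineligible groups. Let $\alpha\in(0,1)$, and write $\alpha T=k+\theta$ with $k$ an integer and $\theta\in[0,1)$. Suppose $y^D(0)$, $y^D(\theta)$ and $y^D(1)$ are uniquely determined. Then*

$$
\begin{aligned}
y^C(\alpha)&=\operatorname{med}\big(y^D(0),\ \alpha,\ y^D(1)\big),\\
y^P(\alpha)&=\operatorname{med}\Big(y^D(0),\ \operatorname{med}\big(\tfrac kT,\ y^D(\theta),\ \tfrac{k+1}T\big),\ y^D(1)\Big).
\end{aligned}
$$

*In particular, $|y^P(\alpha)-y^C(\alpha)|\le1/T$, and $y^P(\alpha)=y^D(\alpha)$ when $T=1$.*

*Proof.* See Appendix B.1. ∎

Thus the rankings in [1, Section 5] remain valid for personal accounts wherever their margin exceeds $1/T$. In those rankings, the winner changes at most twice as $\alpha$ grows. This feature does not carry over.

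**Corollary 5.2.** *For every $T\ge3$, there is an instance with one eligible and one ineligible group, satisfying Assumptions 1 and 3 of [1], with the following property. On the interval $(1/(T+1),1)$ we have $y^D>y^C$, but $y^D-y^P$ changes sign at least $2T-4$ times.*

*Proof.* See Appendix B.2. ∎

### 5.3 Case 2: Time-Varying Tolls

Theorem 4.2 controls how congested each lane is. It does not control which users occupy the express lane when several groups compete for it.

**Theorem 5.3.** *Fix $\ell$ and $\varepsilon\in(0,1/2)$. Consider a single edge with two unit eligible groups, of VoTs $1$ and $3$, and one ineligible group of demand $4$. All statements below refer to every equilibrium of the relevant kind.*

1. *For arbitrarily large $T$ and $B/\bar\tau$, there are tolls, a budget and ineligible VoTs $v_t^I\in[4-\varepsilon,4]$ such that*
$$
y^C\le\varepsilon,\qquad y^D=\tfrac12,\qquad y^P\ge1-\varepsilon.
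$$
*The same holds with $y^C$ and $y^P$ exchanged.*

2. *Let $v_t^I=4$ for all $t$. Given rational tolls and a rational budget for which $y^D=1/2$, it is NP-hard to distinguish $y^P\ge1-\varepsilon$ from $y^P\le\varepsilon$.*

*Proof.* See Appendix B.3. ∎

The constant guess $1/2$ predicts access with error at most $1/2$. By part 2, no polynomial-time replacement for the convex program guarantees a smaller constant error unless P = NP. These are worst-case instances: their tolls vary widely and are finely specified, and users are nearly indifferent between very different itineraries.

## 6 Conclusion and Future Work

With time-invariant eligible VoTs and bounded trip tolls, the convex program of [1] describes travel times under non-tradeable credits to order $T^{-1/2}$, and no better in the worst case. On fixed stationary instances with strict complementarity it is more accurate, to an extent that depends on the arithmetic of the tolls. Its ranking of credits and discounts is reliable up to $1/T$ for one eligible group on one stationary segment. With time-varying data and several groups, the ranking can fail completely.

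Two questions remain open. One is the exact rate on a fixed instance without strict complementarity. The other is whether Theorem 4.5 has an analogue for several groups, where indifferent ineligible users can absorb changes in eligible flow.

## References

[1] C.-Y. Chiu, D. Jalota, M. Pavone. Credit vs. discount-based congestion pricing: A comparison study. arXiv:2403.13923, 2024.

[2] D. Jalota, J. Lazarus, A. Bayen, M. Pavone. Credit-based congestion pricing: Equilibrium properties and optimal scheme design. arXiv:2210.15907, 2022.

[3] M. Salazar, D. Paccagnan, A. Agazzi, W. P. M. H. Heemels. Urgency-aware optimal routing in repeated games through artificial currencies. arXiv:2011.11595, 2020.

[4] S. A. Gabriel, D. Bernstein. The traffic equilibrium problem with nonadditive path costs. *Transportation Science* 31(4), 1997.

[5] T. Larsson, P. O. Lindberg, M. Patriksson, C. Rydergren. On traffic equilibrium models with a nonlinear time/money relation. In *Transportation Planning: State of the Art*, Kluwer, 2002.

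[6] S. Lawphongpanich, Y. Yin. Nonlinear pricing on transportation networks. *Transportation Research Part C* 20(1), 2012.

[7] J.-P. Aubin, I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research* 1(3), 1976.

[8] Y. Li, S. Chen, Y. Jin. Certified benefit intervals for network changes under user equilibrium. arXiv:2611.36458, 2026.

[9] T. Harks. Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games. arXiv:2611.25757, 2026.

[10] N. Gast, B. Gaujal, C. Yan. Linear program-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality. *Mathematics of Operations Research*, 2024.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49(4), 1952.

[12] J. W. S. Cassels. *An Introduction to Diophantine Approximation*. Cambridge University Press, 1957.

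[13] W. M. Schmidt. Simultaneous approximation to algebraic numbers by rationals. *Acta Mathematica* 125, 1970.

[14] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972.

## Appendix A: Section 4 Proofs

### A.1 Proof of Theorem 4.2

**The payment gap.** For ineligible groups, $f_g$ is linear, so $\hat f_g=f_g$. For eligible groups, we claim that

$$
0\le\hat f_g-f_g\le\frac{\bar\tau}{4v_g}\quad\text{on }\mathcal P^T. \tag{A.1}
$$

The left inequality is Jensen's. For the right one, cut $\mathcal P^T$ along the hyperplane $\tau\cdot y=B$. On each piece $f_g$ is affine, so $\hat f_g-f_g$ is convex and is maximized at a vertex of the piece.

At an itinerary the difference is zero. Any other vertex has the form $(1-\theta)z+\theta z'$, where $[z,z']$ is an edge of $\mathcal P^T$ and $B=\tau\cdot z+\theta w$ with $w=\tau\cdot(z'-z)>0$. Adjacent vertices of a product polytope differ in only one factor, so $w\le\bar\tau$. At such a vertex $f_g=0$, and mixing $z$ with $z'$ gives $\hat f_g\le\theta(1-\theta)w/v_g$. This proves (A.1).

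**Comparing the equilibria.** The two best-response conditions give

$$
\begin{aligned}
\ell(x)\cdot(y^g-y^{g\star})&\le\hat f_g(y^{g\star})-\hat f_g(y^g),\\
\ell(x^\star)\cdot(y^{g\star}-y^g)&\le f_g(y^g)-f_g(y^{g\star}).
\end{aligned}
$$

Add them, apply (A.1), and sum over groups with weights $d_g$. This gives (4.2). The travel time bound follows from $(\ell_a(s)-\ell_a(s'))^2\le L(\ell_a(s)-\ell_a(s'))(s-s')$.

**Equality.** Take the edge and population of Theorem 4.3. Set $B=\tau_0$, with toll $2\tau_0$ in period 1 and no toll afterwards. Express flow $1/2$ in every period is a pooled equilibrium. Express flow $0$ in period 1 and $1/2$ afterwards is a personal equilibrium, because an express trip in period 1 then saves $\tau_0$ and costs $\tau_0$. The left side of (4.2) equals $\tau_0/2=\bar\tau/4$. ∎

### A.2 Proof of Theorem 4.3

Let $\Delta(y)=\ell(1-y)-\ell(y)$ be the time saved by an express trip. Then $\Delta(0)=\tau_0$ and $\Delta(1/2)=0$. On $[0,1]$ we have $\kappa\le-\Delta'\le2L$, where $\kappa=\ell'(1/2)>0$.

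The left side of (4.2) is at least $\kappa\sum_t(y_t-y_t^\star)^2$, where $y_t$ and $y_t^\star$ are the express flows. By Cauchy–Schwarz, the access error is at most $(\bar\tau/(4\kappa T))^{1/2}$. Together with Theorem 4.2, this proves the converse statement.

**The policy.** Let $T=2n$. For $q\in[0,1/2]$, define $p(q)$ by $\Delta(p(q))=\Delta(q)/2$. The function $p(\cdot)$ is increasing and Lipschitz, and $0<p(0)<1/2$.

Fix a small $\eta>0$. For large $n$, choose $q\in[\eta/\sqrt n,\,2\eta/\sqrt n]$ so that

$$
M=n\big(p(q)+2q\big)
$$

is an integer. This is possible because the right side increases by at least $2\eta\sqrt n$ across the interval. Put

$$
p=p(q),\qquad p^\star=\frac{M+1/2}{n},\qquad 2+\delta=\frac{\tau_0}{\Delta(p^\star)}.
$$

For large $n$ we have $0<p^\star-p(0)\le Cq$. Since $\Delta(p(0))=\tau_0/2$, it follows that $0<\delta\le C_0q$, where $C_0$ depends only on $\ell$. Let $J=\lceil nq\rceil\le2nq$. Then

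$$
J\delta\le2C_0nq^2\le8C_0\eta^2\le\tfrac12, \tag{A.2}
$$

provided $\eta$ was chosen small enough.

The policy has $n$ cheap periods with toll $\tau_0$ and $n$ dear periods with toll $(2+\delta)\tau_0$. The budget is $B=(M+1/2)\tau_0=\Theta(T)$.

**The pooled equilibrium.** Send express flow $p^\star$ in cheap periods and $0$ in dear periods. In every period, the time saved is $\mu$ times the toll, where $\mu=1/(2+\delta)\in(0,1)$. A flow with total toll $s$ therefore costs a constant plus $(s-B)_+-\mu s$, which is minimized at $s=B$. The proposed flow has total toll $np^\star\tau_0=B$, so it is an equilibrium.

**The personal equilibrium.** Send express flow $p$ in cheap periods and $q$ in dear periods. The time savings are $\nu\tau_0$ and $2\nu\tau_0$, where $\nu=\Delta(p)/\tau_0\in(0,1/2]$.

Consider an itinerary with $i$ cheap and $j$ dear express trips, and put $m=i+2j$. Up to an additive constant, its cost is

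$$
\tau_0\big[(m+j\delta-M-\tfrac12)_+-\nu m\big].
$$

If $m\le M$, the bracket is at least $-\nu M$. If $m=M+r$ with $r\ge1$, it is at least $-\nu M+(1-\nu)r-\tfrac12\ge-\nu M$. By (A.2), it equals $-\nu M$ whenever $m=M$ and $j\le J$.

Let a user draw $j\in\{J-1,J\}$ with mean $nq$ and set $i=M-2j$. Then $i$ has mean $np$ and is within $2$ of $np$, so $0\le i,j\le n$ for large $n$. The user places these trips uniformly at random among the cheap and dear periods. All resulting itineraries are optimal, and they produce the proposed flows.

**The errors.** Lane flows are unique in both models. The difference in access is

$$
\frac{p^\star}{2}-\frac{p+q}{2}\ge\frac q2\ge\frac{\eta}{2\sqrt n}.
$$

In each dear period, the travel times on the general purpose lane differ by $\ell(1)-\ell(1-q)\ge\kappa q$. ∎

### A.3 Proof of Theorem 4.4

We use two classical results.

- *Hoffman's bound* [11]. For a fixed feasible system of linear constraints, the distance from any point to the solution set is at most a constant times the largest violation.
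- *Minkowski's second theorem* [12]. The successive minima of a symmetric convex body $K\subset\mathbb R^\rho$ with respect to $\mathbb Z^\rho$ satisfy $\lambda_1\cdots\lambda_\rho\operatorname{vol}K\le2^\rho$.

The following lemma is a standard transference statement. We include its proof.

**Lemma A.1.** *Let $\rho\ge2$, and let $\gamma$ satisfy (4.3) for a given $\eta$. For every $s$ in a fixed bounded set and every $X\ge1$, there is $k\in\mathbb Z^\rho$ with $\|k\|\le CX^{1+\eta}$ and $|\gamma\cdot k-s|\le CX^{-(\rho-1)}$.*

*Proof.* For $0<c_0\le1$, let

$$
K=\big\{k\in\mathbb R^\rho:\ |k_i|\le X\text{ for }i\ge2,\ \ |\gamma\cdot k|\le c_0X^{-(\rho-1+\eta)}\big\}.
$$

Points of $K$ have norm at most $CX$. For small $c_0$, (4.3) therefore shows that $K$ contains no nonzero integer point, so $\lambda_1\ge1$. Since $\operatorname{vol}K=2^\rho c_0X^{-\eta}/|\gamma_1|$, we get $\lambda_\rho\le CX^\eta$.

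The body $\lambda_\rho K$ contains $\rho$ linearly independent integer vectors. Expand $k^0=(s/\gamma_1,0,\dots,0)$ in these vectors and round the coefficients. The resulting integer vector $k$ satisfies $k-k^0\in\rho\lambda_\rho K$, which gives both bounds. ∎

In the three parts of the theorem, set respectively

$$
\varepsilon_T=T^{-1},\qquad \varepsilon_T=T^{-1-(\rho-1)/(1+\eta)},\qquad \varepsilon_T=0,
$$

where $\eta>0$ is arbitrary. It suffices to prove that the errors are at most $C\varepsilon_T$ for large $T$.

Let $J_g(y)$ be the one-period pooled cost of group $g$ at latencies $\ell(x^\star)$. Thus $J_g(y)=\ell(x^\star)\cdot y+(\tau\cdot y-b)_+/v_g$ for eligible groups, and $J_g$ is linear for ineligible groups. Its minimum $J_g^\star$ over $\mathcal P$ is attained exactly on $F_g$.

Let $\mathcal P_T$ be the set of averages of $T$ routes. By integral flow decomposition, $\mathcal P_T=\{w\in\mathcal P:Tw\in\mathbb Z^A\}$.

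**Step 1: The best-response sets.** Let $Q_g$ be the face of $\mathcal P$ consisting of flows that vanish wherever $y^{g\star}$ does. The point $y^{g\star}$ is in the relative interior of $Q_g$. Assumption 1 gives $F_g\subseteq Q_g$.

Suppose $g$ is not binding. Then $J_g$ is affine near $y^{g\star}$ in $Q_g$. Since it has a minimum at $y^{g\star}$, it is constant there. Hence $\operatorname{aff}F_g=\operatorname{aff}Q_g$.

Suppose $g$ is binding. Since $J_g$ is constant on $F_g$, the function $(\tau\cdot y-b)_+$ is affine on $F_g$. A relative interior point of $F_g$ has $\tau\cdot y=b$, so this equality holds on all of $F_g$. Conversely, $J_g$ is linear on $Q_g\cap\{\tau\cdot y=b\}$ and has a minimum at a relative interior point, so it is constant there. Hence $\operatorname{aff}F_g=\operatorname{aff}Q_g\cap\{\tau\cdot y=b\}$.

Fix $r>0$ so that, for every $g$ and within distance $3r$ of $y^{g\star}$, all points of $\operatorname{aff}Q_g$ lie in $Q_g$ and all points of $\operatorname{aff}F_g$ lie in $F_g$.

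**Step 2: Rounding.** We claim the following for large $T$. For every $g$ and every $u\in F_g$ with $\|u-y^{g\star}\|\le2r$, there are $w\in\mathcal P_T$ and $\bar w\in F_g$ such that

$$
\|\bar w-u\|\le r,\qquad\|w-\bar w\|\le C\varepsilon_T. \tag{A.3}
$$

Write $u$ as a convex combination of the routes in $Q_g$. Round the weights to multiples of $1/T$ that sum to $1$. This gives $w_0\in\mathcal P_T\cap Q_g$ with $\|w_0-u\|\le C/T$. If $g$ is not binding, take $w=\bar w=w_0$.

If $g$ is binding, then $s=T(b-\tau\cdot w_0)$ is bounded. Let $\Lambda_g$ be the lattice generated by the differences of routes in $Q_g$, so that $\Gamma_g=\tau\cdot\Lambda_g$. We find $n\in\Lambda_g$ with

$$
\|n\|\le rT/4,\qquad|\tau\cdot n-s|\le CT\varepsilon_T.
$$

- In part 1, and in part 2 with $\rho=1$, take $n=0$.
- In part 2 with $\rho\ge2$, fix $n_i\in\Lambda_g$ whose tolls $\gamma_i=\tau\cdot n_i$ form a basis of $\Gamma_g$. Apply Lemma A.1 with $X=(cT)^{1/(1+\eta)}$ and $c$ small, and take $n=\sum_ik_in_i$.
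- In part 3, the hypothesis gives $s\in\Gamma_g$. This group is cyclic and $s$ is bounded, so some bounded $n$ has $\tau\cdot n=s$.

Fix a direction $e$ of $Q_g$ with $\tau\cdot e=1$. Put $w=w_0+n/T$ and $\bar w=w-(\tau\cdot w-b)e$. Then $|\tau\cdot w-b|\le C\varepsilon_T$, and both points are within $r$ of $u$ for large $T$. By Step 1, $w\in Q_g$ and $\bar w\in F_g$. Since $Tw$ is integral, (A.3) follows.

**Step 3: The equilibrium condition.** Take any personal equilibrium, and let $y^g\in\mathcal P$ be the time-averaged flow of group $g$. Put

$$
\xi=x^{(T)}-x^\star=\sum_gd_g(y^g-y^{g\star}),\qquad\delta=\ell(x^{(T)})-\ell(x^\star).
$$

An itinerary with time average $w$ costs $T(J_g(w)+\delta\cdot w)$. Every itinerary in use is optimal, so Jensen's inequality gives

$$
J_g(y^g)+\delta\cdot y^g\le J_g(w)+\delta\cdot w\qquad\text{for all }w\in\mathcal P_T. \tag{A.4}
$$

Let $V_g$ be the direction space of $F_g$, and let $\delta^g$ be the orthogonal projection of $\delta$ onto $V_g$. Apply (A.3) to $u=y^{g\star}-2r\delta^g/\|\delta^g\|$, or to $u=y^{g\star}$ if $\delta^g=0$. Then $\delta\cdot(\bar w-y^{g\star})\le-r\|\delta^g\|$. Since $J_g$ is Lipschitz and $\delta$ is bounded,

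$$
J_g(w)+\delta\cdot w\le J_g^\star+\delta\cdot y^{g\star}-r\|\delta^g\|+C\varepsilon_T.
$$

Hoffman's bound gives $J_g(y^g)\ge J_g^\star+c\operatorname{dist}(y^g,F_g)$. Substitute both estimates into (A.4) and sum with weights $d_g$:

$$
\delta\cdot\xi+\sum_gd_g\big(c\operatorname{dist}(y^g,F_g)+r\|\delta^g\|\big)\le C\varepsilon_T.
$$

Latencies are increasing, so $\delta\cdot\xi\ge0$. Therefore

$$
\operatorname{dist}(y^g,F_g)\le C\varepsilon_T,\qquad\|\delta^g\|\le C\varepsilon_T\qquad\text{for all }g. \tag{A.5}
$$

**Step 4: Lane flows.** By (A.5), we can write $\xi=\xi'+\xi''$ with $\xi'\in\sum_gV_g$ and $\|\xi''\|\le C\varepsilon_T$. A fixed linear right inverse of the summation map gives $\xi'=\sum_g\xi^g$ with $\xi^g\in V_g$ and $\|\xi^g\|\le C\|\xi'\|$. Using (A.5) and $\|\delta\|\le L\|\xi\|$, we obtain

$$
\delta\cdot\xi=\sum_g\delta^g\cdot\xi^g+\delta\cdot\xi''\le C\varepsilon_T(\|\xi\|+\varepsilon_T).
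$$

If $x_a^\star>0$, convexity of $\ell_a$ gives

$$
\delta_a\xi_a\ge\frac{\ell_a(x_a^\star)-\ell_a(0)}{x_a^\star}\,\xi_a^2\ge c\,\xi_a^2.
$$

If $x_a^\star=0$, every point of every $F_g$ vanishes on lane $a$, so $|\xi_a|\le C\varepsilon_T$ by (A.5). Together these give $\|\xi\|^2\le C\varepsilon_T(\|\xi\|+\varepsilon_T)$, and hence $\|\xi\|\le C\varepsilon_T$.

Finally, the one-period pooled equilibria form the polyhedron defined by $y^g\in F_g$ for all $g$ and $\sum_gd_gy^g=x^\star$. The personal time averages violate these constraints by at most $C\varepsilon_T$. Hoffman's bound gives the last assertion. ∎

### A.4 Proof of Theorem 4.5

Rescale money so that the VoT is $1$. The toll $\tau\cdot y$ is not constant on $\mathcal P$, so we can fix a direction $e$ of $\mathcal P$ with $\tau\cdot e=1$. Constants below do not depend on $b$.

**The shadow price.** For $b\in\mathcal B$, optimality gives $\mu=\mu(b)\in[0,1]$ such that $x^\star$ minimizes $(\ell(x^\star)+\mu\tau)\cdot y$ over $\mathcal P$. Every lane is used, so $x^\star$ is in the relative interior of $\mathcal P$. This linear function is therefore constant on $\mathcal P$.

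Take $b<b'$ in $\mathcal B$. Let $\xi\neq0$ and $\delta\neq0$ be the changes in pooled flows and latencies. For every direction $n$ of $\mathcal P$, we have $\delta\cdot n=(\mu(b)-\mu(b'))\,\tau\cdot n$. Taking $n=\xi$ and $n=e$ gives

$$
(\mu(b)-\mu(b'))(b'-b)=\delta\cdot\xi\ge\frac{\|\delta\|^2}{L}>0,\qquad|\mu(b)-\mu(b')|\le\|e\|\,\|\delta\|.
$$

Thus $\mu$ is strictly decreasing and Lipschitz with constant $L\|e\|^2$. Since $\mathcal B$ is open, $0<\mu(b)<1$.

Put $\psi(s)=s_+-\mu s$. The pooled cost of $y$ is a constant plus $\psi(\tau\cdot y-b)$. The best-response set is therefore $\mathcal P\cap\{\tau\cdot y=b\}$, and Assumption 1 holds.

**Toll totals.** Let $S_T$ be the set of total tolls of itineraries. Fix a route $z$ and a basis $\gamma$ of $\Gamma$. Every total has the form $T\,\tau\cdot z+\gamma\cdot k$ with $k\in\mathbb Z^\rho$ and $\|k\|\le CT$. Hence $|S_T|\le CT^\rho$.

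We can pass from the cheapest itinerary to the dearest by changing one period at a time. Consecutive elements of $S_T$ therefore differ by at most $\bar\tau$. Also, $\min S_T\le B\le\max S_T$.

**Budgets with small error.** Suppose $\operatorname{err}_T\le\varepsilon$, and set $\zeta=C_1\varepsilon T$ for a large constant $C_1$. At the personal equilibrium, two facts hold.

- Up to a common additive constant, an itinerary with total $s$ has cost within $\zeta$ of $\psi(s-B)$.
- The mean total, $T\,\tau\cdot x^{(T)}$, is within $\zeta$ of $B$.

The budgets $b$ with $\operatorname{dist}(bT,S_T)\le\zeta$ have measure at most $2\zeta|S_T|/T$.

For any other such budget, let $s^-<B<s^+$ be the neighbors of $B$ in $S_T$. By the second fact, some itinerary in use has total $s\le s^-$, and another has total at least $s^+$. The first is optimal, so

$$
\psi(s^--B)\le\psi(s-B)\le\psi(s^+-B)+2\zeta.
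$$

The second gives the same inequality with $s^-$ and $s^+$ exchanged. Expanding $\psi(s^+-B)-\psi(s^--B)$, we obtain

$$
\big|s^+-Tb-\mu(b)(s^+-s^-)\big|\le2\zeta.
$$

Fix the pair $(s^-,s^+)$ and let $T\ge2L\|e\|^2\bar\tau$. The expression inside the absolute value then decreases in $b$ at rate at least $T/2$. So $b$ lies in an interval of length at most $8\zeta/T$. Summing over pairs, the total measure is at most

$$
10\zeta|S_T|/T\le C\varepsilon T^\rho.
$$

**Almost every budget.** Let $\theta>0$. If $T^\rho\operatorname{err}_T\to0$ at $b$, then $b$ lies in

$$
\bigcup_N\ \bigcap_{T\ge N}\{b\in\mathcal B:\operatorname{err}_T\le\theta T^{-\rho}\}.
$$

This is an increasing union of sets of measure at most $C\theta$. Letting $\theta\to0$ shows that such budgets form a null set. Combining this with part 2 of Theorem 4.4 gives (4.4). ∎

## Appendix B: Section 5 Proofs

### B.1 Proof of Theorem 5.1

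Let $v$ be the eligible VoT. For eligible express flow $y\in[0,1]$, let $W(y)$ be the one-period objective (4.1) without the eligible payment, minimized over the ineligible flows. The function $W$ is convex, and $y^D(\beta)$ minimizes

$$
W_\beta(y)=W(y)+(1-\beta)\tau y/v.
$$

For $\beta\in\{0,\theta,1\}$ the minimizer is unique. Thus $W_\beta$ strictly decreases before $y^D(\beta)$ and strictly increases after it. Comparing slopes gives $y^D(0)\le y^D(\theta)\le y^D(1)$.

In both credit models, latencies are the same in all periods. Pooled access therefore minimizes $W(y)+\tau(y-\alpha)_+/v$. Up to constants, this function equals $W_1$ on $[0,\alpha]$ and $W_0$ on $[\alpha,1]$. This gives the first formula.

With a personal account, a user's express share is a multiple of $1/T$. Let $h$ be the linear interpolation of $\tau(y-\alpha)_+$ between these multiples. An optimal share on the grid is also optimal over $[0,1]$ when the payment is $h$. By convexity, so is any average of optimal shares. Personal access therefore minimizes $W+h/v$.

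The slopes of $h$ on $[0,k/T]$, $[k/T,(k+1)/T]$ and $[(k+1)/T,1]$ are $0$, $(1-\theta)\tau$ and $\tau$. Up to constants, $W+h/v$ equals $W_1$, $W_\theta$ and $W_0$ on these intervals. Its minimizer is:

- $y^D(\theta)$, if this point lies in the middle interval;
- $\min(k/T,\,y^D(1))$, if it lies to the left;
- $\max((k+1)/T,\,y^D(0))$, if it lies to the right.

This is the second formula. The bound $1/T$ follows because $\alpha$ lies in the middle interval. For $T=1$ we have $k=0$ and $\theta=\alpha$. ∎

### B.2 Proof of Corollary 5.2

Take unit demands and

$$
\ell(x)=1+x^2+\frac{x^3}{2T},\qquad\tau=4,\qquad v^E=1,\qquad v^I=1+\frac1T.
$$

The assumptions of [1] require $\ell'''>0$, $v^E<v^I$ and $\tau<v^E(\ell(2)-\ell(0))$. All three hold.

Under these assumptions, [1, Theorem 5.3 and its proof] gives $y^C(\alpha)=\alpha$. It also gives $y^D(\alpha)=0$ for $\alpha<1-v^E/v^I=1/(T+1)$. Above this threshold, $y^D(\alpha)$ is the solution of $v^E(\ell(2-y)-\ell(y))=(1-\alpha)\tau$, which is continuous and strictly increasing in $\alpha$.

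With $u=1-y^D(\alpha)$, this equation reads $4u+(3u+u^3)/T=4(1-\alpha)$. Hence $y^D(1)=1$, and

$$
\alpha<y^D(\alpha)\le\alpha+\frac{1-\alpha}{T+1}\qquad\text{for }\frac1{T+1}<\alpha<1. \tag{B.1}
$$

In particular, $y^D>y^C$ on this interval.

At $\alpha=k/T$ with $1\le k\le T-1$, we have $\theta=0$. Theorem 5.1 gives $y^P(\alpha)=\alpha<y^D(\alpha)$.

At $\alpha_k=k/(T-1)$ with $1\le k\le T-2$, we have $\theta=\alpha_k$. By (B.1),

$$
y^D(\alpha_k)<\alpha_k+\frac{1-\alpha_k}{T}=\frac{k+1}T.
$$

For $\alpha$ slightly larger than $\alpha_k$ we have $\theta>\alpha$, and so

$$
y^P(\alpha)\ge\min\big(y^D(\theta),\tfrac{k+1}T\big)>y^D(\alpha).
$$

Since $k/T<\alpha_k<(k+1)/T$, there are at least $2(T-2)$ sign changes. ∎

### B.3 Proof of Theorem 5.3

We reduce from PARTITION, which is NP-complete [14]. The input is a list of positive integers $a_1,\dots,a_n$ with sum $2W$. The question is whether some subset sums to $W$. We may assume that $n\ge2$. After multiplying all entries by $2n$, we may also assume that $W$ is an integer multiple of $n$.

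**The instance.** Fix an integer $M\ge2/\varepsilon$, and put

$$
N=Mn+1,\qquad R=N(W+1)+W.
$$

Then $R\equiv1\pmod n$. There are $T=N+2n$ periods, with the following weights.

| Type | Number of periods | Weight $w_t$ |
|---|---|---|
| Item | $n$ | $na_1,\dots,na_n$ |
| Filler | $N$ | $n(W+1)$ |
| Peak | $n$ | $R+\frac1{10n}$ |

Note that $n/T\le\varepsilon$ and $N/T\ge1-\varepsilon$.

Set $\tau_t=\lambda w_t$ and $B=\lambda nR$. Here $\lambda>0$ is a rational number small enough that $\tau_t<3(\ell(4)-\ell(2))$ for all $t$. Since $\ell$ and $\varepsilon$ are fixed, the instance can be built in polynomial time. Peak periods have the largest toll, so $B/\bar\tau\ge n-1$. The matching discount is

$$
\alpha=\frac{nR}{2nR+nW+1/10}\in\Big(\frac13,\frac12\Big).
$$

Let $v_t^I=4/(1+\eta_t)$, where $0\le\eta_t\le\eta$ and $\eta=\min\{\varepsilon/4,\ 1/(100\sum_tw_t)\}$. Then $v_t^I\in[4-\varepsilon,4]$. The numbers $\eta_t$ are chosen at the end.

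**Time savings.** At express flow $x$, an express trip saves $\Delta(x)=\ell(6-x)-\ell(x)$. We claim that $\Delta(x_t)=\tau_t/v_t^I$ in every equilibrium of each of the three kinds.

If the saving were larger, all ineligible users would take the express lane. Then $x_t\ge4$ and the saving would be negative. If it were smaller, none of them would. Then $x_t\le2$ and $\Delta(x_t)\ge\Delta(2)>\tau_t/v_t^I$. Both cases are contradictions.

An eligible user therefore values an express trip in period $t$ at $r(1+\eta_t)\tau_t$ in money, where $r=1/4$ or $r=3/4$ according to the group.

**The discount.** We have $1-\alpha\in(1/2,2/3)$. The group with $r=3/4$ always takes the express lane, and the other group never does. Thus $y^D=1/2$.

**Personal credits.** Let $z\in\{0,1\}^T$ record a user's express trips, and put $\psi(s)=s_+-rs$. The user's net benefit, divided by $\lambda$, is

$$
rnR-\psi(w\cdot z-nR)+r\sum_t\eta_tw_tz_t.
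$$

The last term lies in $[0,0.01]$, and $|s|/4\le\psi(s)\le3|s|/4$.

If $z$ has $j$ peak trips, then $w\cdot z-nR=m+j/(10n)$ for an integer $m\equiv j\pmod n$. In particular, $m=0$ forces $j\in\{0,n\}$. There are three cases.

- If $m\ne0$, the loss $\psi(w\cdot z-nR)$ is at least $0.9/4=0.225$.
- If $m=0$ and $j=n$, then $z$ consists of exactly the peak periods. The loss lies in $[0.025,0.075]$.
- If $m=0$ and $j=0$, the loss is $0$. Suppose $z$ uses $N'$ fillers and a set $S$ of items. Then $N'(W+1)+\sum_{i\in S}a_i=N(W+1)+W$. All items together sum to $2W$, so this holds exactly when $N'=N$ and $\sum_{i\in S}a_i=W$.

The gaps between these losses exceed $0.01$. If a partition exists, every optimal itinerary is of the third kind, so $y^P\ge N/T\ge1-\varepsilon$. Otherwise the only optimal itinerary is of the second kind, so $y^P=n/T\le\varepsilon$. Taking all $\eta_t=0$ proves part 2.

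**Pooled credits.** Set $\eta_t=\eta$ on a set $H$ of periods and $\eta_t=0$ elsewhere. Since $0<r(1+\eta_t)<1$, each eligible group spends exactly $B$. It fills the periods in $H$ before using any others.

If $H$ is the set of peak periods, their total toll exceeds $B$, so $y^C\le n/T\le\varepsilon$. If $H$ is the set of filler periods, their total toll is below $B$, so $y^C\ge N/T\ge1-\varepsilon$.

Use the first choice with equal $a_i$ and even $n$, where a partition exists. Use the second with equal $a_i$ and odd $n$, where none exists. Letting $n$ grow proves part 1. ∎
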